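# Recovery at Every Local Minimum in Least-Absolute Multidimensional Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when local minimization of least-absolute stress recovers a configuration from contaminated dissimilarities. Pairs are sampled at random, and a random fraction $\alpha<1/2$ of them receive arbitrary values. For conditional stress with Charbonnier parameter $\varepsilon$, every local minimizer has mean distance error $O(\varepsilon)$ once the latent dimension is of order $1/\varepsilon$. This order is necessary, and unsmoothed least-absolute stress can have spurious minima in dimension $n/6$ for clean planar data. We then remove the obstruction by letting auxiliary coordinates set the smoothing width. In a dimension independent of $n$, and with $O(n\log n)$ observed pairs, the local minimizers of the new criterion are exactly copies of the true configuration. The contamination threshold and the sampling order are both optimal. A reweighted majorization algorithm attains any prescribed accuracy from almost every start.

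## 1 Introduction

Robust multidimensional scaling (MDS) is meant to return the correct geometry when some dissimilarities are wrong. The usual approach replaces squared residuals by a slowly growing loss and applies a local method (Heiser, 1988; Forero and Giannakis, 2012). The conditional model of Bui (2024) fits latent coordinates alongside observed covariates. For that model, Ling and Bui (2026) used the Fair loss, and Ling (2026) used the shifted Charbonnier loss

$$\rho_\varepsilon(r)=\sqrt{r^2+\varepsilon^2}-\varepsilon .$$

The latter paper proves descent and stationarity of noncollapsed accumulation points, and points out that neither implies recovery. Global minimization is NP-hard in general. The practical question is therefore whether *local* minimizers are close to the truth.

We give three answers for configurations with bounded diameter and nondegenerate covariance. First, Ling's criterion is accurate at every local minimizer when the latent dimension $p$ is a large multiple of $1/\varepsilon$, for any contamination rate below $1/2$ and any covariates. Second, it can fail on clean data when $p$ is a small multiple of $1/\varepsilon$. A closer approximation to the absolute loss thus has an unavoidable cost in dimension. Third, this cost disappears when the smoothing width is tied to a block of auxiliary coordinates. The resulting criterion gives exact recovery at every local minimizer in bounded dimension. This is the main result, Theorem 4.2.

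The closest landscape results concern least squares on squared distances. Criscitiello et al. (2026) showed that extra dimensions remove its spurious minima. Criscitiello (2026) reduced the dimension to about twice the true one, and Yan and Zhao (2026) showed that one extra dimension suffices. These theorems require complete, exact data. With outliers, Deng and Wang (2025) prove recovery by alternating projections from complete data having a small, geometry-dependent fraction of corruptions per row. Kundu et al. (2025) treat designs with anchors. Neither describes the local minima of a robust stress. For absolute losses in related problems, overparametrization can turn the truth into a saddle (Ma and Fattahi, 2023), and kinks can create minima that the population objective does not have (Wang et al., 2026).

Several ingredients are borrowed. Averaging second-order conditions over surplus directions follows Mei et al. (2017) and Criscitiello et al. (2026). Showing that clean pairs outweigh corrupted ones is the strategy of Hand et al. (2018) for direction data. Smoothing the distances themselves appears in Groenen et al. (1999). To our knowledge, the $1/\varepsilon$ law, the auxiliary smoothing construction, and the recovery theorems are new.

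Section 2 sets up the model and proves a uniform sampling inequality. Section 3 treats fixed smoothing. Section 4 proves exact recovery and convergence, and Sections 5 and 6 discuss scope.

## 2 Model and Dominance of Clean Pairs

For a matrix $\mathbf F$ with rows $f_i$, write $f_{ij}=f_i-f_j$. The Euclidean norm is $|\cdot|$, and $\operatorname{ave}$ is the average over all $\binom n2$ pairs. For pair weights $s_{ij}$ of either sign, $\mathbf L_s$ is the graph Laplacian and

$$\mathcal E_s(\mathbf F)=\operatorname{tr}(\mathbf F^\top\mathbf L_s\mathbf F)=\sum_{i<j}s_{ij}|f_{ij}|^2 .$$

The letters $C,c$ denote positive absolute constants, taken sufficiently large or small in hypotheses.

**Assumption 2.1 (Geometry and contamination).** The true configuration $\mathbf Y\in\mathbb R^{n\times\ell}$ is centered, has diameter at most one, and satisfies $n^{-1}\mathbf Y^\top\mathbf Y\succeq\lambda\mathbf I$ with $\lambda>0$. Independently, each pair is clean with probability $\pi(1-\alpha)$, corrupted with probability $\pi\alpha$, and otherwise unobserved. Here $0\le\alpha<1/2$. The dissimilarities $\delta_{ij}\ge0$ may be chosen after these sets are revealed.

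No genericity or separation is required. Note that $|y_i|\le1$ and $\ell\le1/\lambda$. Let $\mathcal G$ and $\mathcal B$ be the clean and corrupted pairs, and put

$$\mathcal P=\mathcal G\cup\mathcal B,\qquad N=\pi\binom n2,\qquad \theta=1-2\alpha,\qquad g=\theta\lambda^2 .$$

Values on $\mathcal B$ are unrestricted. Noise on clean pairs is measured by

$$\nu_{ij}=\bigl|\delta_{ij}-|y_{ij}|\bigr|,\qquad \nu_1=N^{-1}\sum_{\mathcal G}\nu_{ij},\qquad \nu_2^2=N^{-1}\sum_{\mathcal G}\nu_{ij}^2 .$$

### 2.1 Alignment error

Let $\mathbf Z\in\mathbb R^{n\times m}$ with $m\ge\ell$. An alignment consists of a point $z_0$ and a matrix $\mathbf Q\in\mathbb R^{m\times\ell}$ with orthonormal columns. It determines errors $e_i,o_i$ through

$$z_i-z_0=\mathbf Q(y_i+e_i)+o_i,\qquad \mathbf Q^\top o_i=0 .$$

Set $\tau_i=|e_i|+\min\{|o_i|,|o_i|^2\}$, and let $T(\mathbf Z)$ be the minimum of $\sum_i\tau_i$ over alignments. The function $T$ is continuous and vanishes exactly on congruent copies of $\mathbf Y$. Unless stated otherwise, the alignment is optimal. We will often use

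$$\min\{|o_{ij}|,|o_{ij}|^2\}\le4(\tau_i+\tau_j).\tag{1}$$

For $0<b\le1$, define

$$\langle x\rangle_b=\sqrt{b^2+|x|^2},\qquad D_{ij}=|z_{ij}|^2-|y_{ij}|^2,\qquad h_{ij}=\frac{D_{ij}}{\langle z_{ij}\rangle_b}.$$

In particular, $|h_{ij}|\ge|\langle z_{ij}\rangle_b-\langle y_{ij}\rangle_b|$.

**Lemma 2.2 (Distances control alignment).** Every $\mathbf Z$ satisfies $nT(\mathbf Z)\le C\lambda^{-2}\sum_{i<j}|h_{ij}|$.

*Proof.* Put $\eta=n^{-2}\sum_{i,j}|h_{ij}|$, and relabel so that $\sum_i|h_{i1}|\le n\eta$. Let $I=\{i:|z_{i1}|\le4\}$. Outside $I$ we have $|h_{i1}|\ge|z_{i1}|/2$. Hence $\sum_{i\notin I}|z_{i1}|\le2n\eta$ and $|I^c|\le n\eta/2$.

Any alignment with $|z_0-z_1|\le5$ has $\tau_i\le2|z_{i1}|+11$, so

$$\sum_{i\notin I}\tau_i\le10n\eta,\qquad\sum_{i\in I}\tau_i\le19n.\tag{2}$$

This proves the claim when $\eta\ge c\lambda^2$.

Suppose $\eta<c\lambda^2$. Writing variances as averages of squared differences shows that the covariance of $\mathbf Y$ on $I$ is at least $(\lambda-\eta/2)\mathbf I\succeq\lambda\mathbf I/2$. On $I\times I$ we have $|D_{ij}|\le9|h_{ij}|$, so the mean of $|D_{ij}|$ there is at most $36\eta$.

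Restrict $\mathbf Y$, $\mathbf Z$, and $\mathbf D=(D_{ij})$ to $I$, and center the first two by the centering projector $\mathbf P$. Then $\mathbf Z\mathbf Z^\top-\mathbf Y\mathbf Y^\top=-\frac12\mathbf{PDP}$. The rows of $\mathbf F=\mathbf Y(\mathbf Y^\top\mathbf Y)^{-1}$ have norm at most $2/(\lambda|I|)$. For $\mathbf R=\mathbf Z^\top\mathbf F$,

$$\mathbf{ZR}-\mathbf Y=-\tfrac12\mathbf{PDF},\qquad \mathbf R^\top\mathbf R-\mathbf I=-\tfrac12\mathbf F^\top\mathbf{DF}.$$

The first matrix has mean row norm at most $C\eta/\lambda$. The second has operator norm at most $C\eta/\lambda^2\le1/2$.

Take $\mathbf Q=\mathbf R(\mathbf R^\top\mathbf R)^{-1/2}$ and $z_0=\bar z_I-\mathbf Q\bar y_I$, where the bars denote the original means over $I$. Then $|z_0-z_1|\le5$. With means taken over $I$,

$$\operatorname{mean}|e_i|\le C\eta/\lambda^2,\qquad \operatorname{mean}|o_i|^2\le\tfrac12\operatorname{mean}|D_{ij}|+2\operatorname{mean}|e_i| .$$

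The second inequality follows by comparing the total variances of $\mathbf Z$ and $\mathbf{ZQ}$ with that of $\mathbf Y$. Together with the first bound in (2), these give $T\le Cn\eta/\lambda^2$. ∎

### 2.2 A sampling inequality in all dimensions

**Proposition 2.3 (Clean pairs dominate).** Suppose $n\pi\ge Cg^{-2}b^{-6}\log n$. With probability at least $1-2n^{-2}$, every object lies in at most $2n\pi$ observed pairs, and

$$\Bigl(1-\frac\theta4\Bigr)\sum_{\mathcal G}|h_{ij}|-\sum_{\mathcal B}|h_{ij}|\ \ge\ \frac{\theta N}4\operatorname{ave}|h_{ij}|+c_0\,g\,n\pi\,T(\mathbf Z)\tag{3}$$

for all $m\ge\ell$ and all $\mathbf Z\in\mathbb R^{n\times m}$. Here $c_0>0$ is absolute.

*Proof.* We first bound linear forms in $h$. Put $f_1(t)=\sqrt{b^2+t}-b$ and $f_2(t)=b^{-1}-(b^2+t)^{-1/2}$. Then

$$h_{ij}=\bigl[f_1(|z_{ij}|^2)-f_1(|y_{ij}|^2)\bigr]+\langle y_{ij}\rangle_b^2\bigl[f_2(|z_{ij}|^2)-f_2(|y_{ij}|^2)\bigr].\tag{4}$$

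Each $f\in\{f_1,f_2\}$ satisfies

$$f(t)\le b^{-3}\min\{t,\sqrt t\},\qquad f(1)\le b^{-1},\qquad|f''|\le b^{-5}.$$

It also vanishes at zero and has a completely monotone derivative. For such a function, Schoenberg (1938) provides a map $\Phi$ between Hilbert spaces with $\|\Phi(x)-\Phi(x')\|^2=f(|x-x'|^2)$.

Place $\mathbb R^\ell$ in the domain of $\Phi$ and move $\mathbf Z$ rigidly so that $z_i=y_i+e_i+o_i$ with $o_i\perp\mathbb R^\ell$. Put $\varphi_i=\Phi(y_i)$ and $\Delta_i=\Phi(z_i)-\varphi_i$. For symmetric coefficients $s_{ij}$, let $\Gamma_i=\sum_js_{ij}\varphi_{ij}$. Expanding squares gives

$$\sum_{i<j}s_{ij}\bigl[f(|z_{ij}|^2)-f(|y_{ij}|^2)\bigr]=2\sum_i\Delta_i\cdot\Gamma_i+\sum_{i<j}s_{ij}\|\Delta_{ij}\|^2 .\tag{5}$$

Since $\|\Delta_i\|^2\le b^{-3}\tau_i$, the last sum is at most $b^{-3}\|\mathbf L_s\|T$ in absolute value.

The product $\Delta_i\cdot\Gamma_i$ depends on $z_i$ only through its distances to the points $y_j$. It is therefore unchanged when $o_i$ changes sign, and we may replace $\Delta_i$ by its average $\bar\Delta_i$ over the two signs. The parallelogram law gives

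$$\Bigl\|\frac{\Phi(x+o)+\Phi(x-o)}2-\Phi(x)\Bigr\|^2=f(|o|^2)-\tfrac14f(4|o|^2)\le\min\{2b^{-5}|o|^4,\ b^{-3}|o|^2\}.$$

Also $\|\Phi(y_i+e_i)-\varphi_i\|\le b^{-3/2}|e_i|$. Thus $\|\bar\Delta_i\|\le2b^{-5/2}\tau_i$, and the absolute value of (5) is at most

$$T(\mathbf Z)\Bigl(4b^{-5/2}\max_i\|\Gamma_i\|+b^{-3}\|\mathbf L_s\|\Bigr).\tag{6}$$

The factor in parentheses does not depend on $\mathbf Z$ or its dimension.

Now let $\xi_{ij}$ equal $1-\theta/4$ on $\mathcal G$, $-1$ on $\mathcal B$, and zero elsewhere. Its mean is at least $3\theta\pi/4$. Let $\tilde\xi_{ij}$ be $\xi_{ij}$ times an independent random sign. By (6), the set $\mathcal H=\{h(\mathbf Z)/T(\mathbf Z):T(\mathbf Z)>0\}$ is bounded. Symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give, for $k=\lceil2\log n\rceil$,

$$\Bigl\|\sup_{x\in\mathcal H}\Bigl|\sum(\xi_{ij}-\mathbb E\xi_{ij})|x_{ij}|\Bigr|\Bigr\|_{L^k}\le4\Bigl\|\sup_{x\in\mathcal H}\Bigl|\sum\tilde\xi_{ij}x_{ij}\Bigr|\Bigr\|_{L^k}.\tag{7}$$

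Apply (4) and (6) with $s_{ij}=\tilde\xi_{ij}$ and with $s_{ij}=\tilde\xi_{ij}\langle y_{ij}\rangle_b^2$. Both $\mathbf L_s$ and $b^{1/2}\Gamma_i$ are sums of independent centered terms of norm at most $C$, with variance parameter at most $Cn\pi$, in dimension at most $n$. By the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6), each has norm above $t$ with probability at most $2n\exp\{-ct^2/(n\pi+t)\}$. A union bound over $i$ and integration bound (7) by $Cb^{-3}\sqrt{n\pi\log n}$.

By Markov's inequality, with probability at least $1-n^{-2}$ the left side of (3) is, for every $\mathbf Z$, at least

$$\frac{3\theta\pi}4\sum_{i<j}|h_{ij}|-Cb^{-3}\sqrt{n\pi\log n}\;T(\mathbf Z).$$

Lemma 2.2 and the sampling condition bound this below by $\frac{\theta\pi}2\sum_{i<j}|h_{ij}|$. Applying the lemma to half of that sum gives (3). The degree bound follows from Chernoff's inequality. ∎

On this event we also have

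$$|\mathcal P|\le4N,\qquad\sum_{\mathcal P}(\tau_i+\tau_j)\le2n\pi T.\tag{8}$$

All remaining arguments are deterministic.

## 3 Fixed Smoothing and the Latent Dimension

Let $\mathbf V\in\mathbb R^{n\times q}$ be any covariate matrix. For $\mathbf U\in\mathbb R^{n\times p}$ and $\mathbf B\in\mathbb R^{q\times q}$, put $\mathbf Z=[\mathbf U,\mathbf{VB}]$. With unit weights on observed pairs, the criterion of Ling (2026) is

$$\sigma_\varepsilon(\mathbf U,\mathbf B)=\sum_{\mathcal P}\rho_\varepsilon(|z_{ij}|-\delta_{ij}).$$

Centering $\mathbf U$ is immaterial by translation invariance. A *second-order point* has $z_{ij}\ne0$ on every observed pair with $\delta_{ij}>0$, zero gradient, and positive semidefinite Hessian.

For $\varepsilon>0$, every local minimizer is such a point, by the argument of de Leeuw (1984). Indeed, move $u_i$ in two opposite unit directions and add the one-sided derivatives. Smooth terms cancel, while each collision at $i$ with $\delta_{ij}>0$ contributes $-2\rho_\varepsilon'(\delta_{ij})<0$.

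### 3.1 Recovery at second-order points

**Theorem 3.1 (Recovery with fixed smoothing).** Under Assumption 2.1, let $0<\varepsilon\le1$ and suppose

$$p\ge\frac C{g\varepsilon},\qquad n\pi\ge\frac{C\log n}{g^2\varepsilon^6}.$$

With probability at least $1-2n^{-2}$, for all covariates and dissimilarities, every second-order point of $\sigma_\varepsilon$ satisfies

$$\operatorname{ave}\bigl||z_{ij}|-|y_{ij}|\bigr|\le\frac C{\theta^2}\Bigl(\varepsilon+\frac{\nu_2^2}\varepsilon\Bigr).$$

*Proof.* Use Proposition 2.3 with $b=\varepsilon$. Dropping pair indices from scalars, write $d=|z_{ij}|$, $d_*=|y_{ij}|$, and $\omega=\rho_\varepsilon'(d-\delta)/d$.

The space $S=\{v\in\mathbb R^p:(v,0)\perp\operatorname{range}\mathbf Q\}$ has dimension $p'\ge p-\ell\ge p/2$. Let $\kappa$ be the mean of $(v^\top u_{ij})^2/d^2$ over an orthonormal basis of $S$. Then

$$\kappa\le\frac{|o_{ij}|^2}{p'd^2}\le\frac1{p'}\le\frac\theta8 .$$

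When $d=\delta=0$, set $\omega=1/\varepsilon$ and $\kappa=0$.

Evaluate the Hessian in the direction $\dot{\mathbf U}=fv^\top$. Summing over the columns $f$ of $\mathbf Y$ and averaging over the basis of $S$ gives

$$\sum_{\mathcal P}d_*^2\bigl\{(1-\kappa)\omega+\kappa\rho_\varepsilon''(d-\delta)\bigr\}\ge0 .$$

Stationarity under joint scaling of $(\mathbf U,\mathbf B)$ gives $\sum_{\mathcal P}\omega d^2=0$. Since $\rho_\varepsilon''\le1/\varepsilon$ and $|\rho_\varepsilon'|\le1$,

$$\sum_{\mathcal P}(1-\kappa)\omega D\le\sum_{\mathcal P}\kappa\bigl(d_*^2/\varepsilon+d\bigr).\tag{9}$$

*The right side.* If $d\ge d_*/2$, then $p'\kappa d_*^2\le\min\{4|o_{ij}|^2,1\}\le16(\tau_i+\tau_j)$ by (1). If $d<d_*/2$, then $|e_{ij}|\ge d_*/2$, so $p'\kappa d_*^2\le d_*\le2(\tau_i+\tau_j)$. Moreover, $p'\kappa d\le|o_i|+|o_j|$ and $|o_i|\le\varepsilon+\tau_i/\varepsilon$. By (8), the right side of (9) is at most

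$$\frac{Cn\pi T}{p\varepsilon}+CN\varepsilon .$$

*The left side.* Every observed pair satisfies

$$(1-\kappa)\omega D\ge-|h|-\varepsilon.\tag{10}$$

For $D\le0$ this follows from $\omega\le1/\langle d\rangle_\varepsilon$, which holds because $\delta\ge0$. For $D>0$ it follows from $\omega\ge-1/d$ and $D/d-h\le\langle d\rangle_\varepsilon-d\le\varepsilon$.

Consider a clean pair and put $x=|d-d_*|$. If $x>2\varepsilon/\sqrt\theta+\nu$, then $d>0$, and $\rho_\varepsilon'(d-\delta)$ has the sign of $D$ and magnitude at least $1-\theta/8$. Hence $(1-\kappa)\omega D\ge(1-\theta/4)|h|$. Otherwise,

$$|h|\le\frac{x(2d+x)}{\langle d\rangle_\varepsilon}\le2x+\frac{x^2}\varepsilon\le C\Bigl(\frac\varepsilon\theta+\frac{\nu^2}\varepsilon\Bigr).$$

Using (10) in this second case, every clean pair satisfies

$$(1-\kappa)\omega D\ge(1-\theta/4)|h|-C(\varepsilon/\theta+\nu^2/\varepsilon).$$

Use (10) on the corrupted pairs and apply (3). Then (9) becomes

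$$\frac{\theta N}4\operatorname{ave}|h|+c_0gn\pi T\le\frac{Cn\pi T}{p\varepsilon}+CN\Bigl(\frac\varepsilon\theta+\frac{\nu_2^2}\varepsilon\Bigr).$$

The hypothesis on $p$ removes the terms in $T$. Finally, $|d-d_*|\le|h|+\varepsilon$. ∎

### 3.2 Sharpness of the dimension

**Theorem 3.2 (Spurious minima below order $1/\varepsilon$).** Let $p\ge C$, let $n$ be a multiple of $6p$, and let $0\le\varepsilon\le c/p$. There is a planar configuration satisfying Assumption 2.1 with $\lambda=1/10$ for which the following holds. With all distances observed exactly and no covariates, $\sigma_\varepsilon$ has a local minimizer in $\mathbb R^{n\times p}$ whose mean distance error is at least $1/4$.

Taking $\varepsilon=0$ and $n=6p$ shows that exact least-absolute stress can fail in dimension $n/6$.

*Proof.* First let $n=6p$. Index objects by $(a,s,i)$, with group $a\in\{1,2,3\}$, sign $s=\pm1$, and axis $i\le p$. Put $w^0=(0.60,0.61,0.62)$. In the true configuration, the three groups occupy the vertices of a triangle with sides $\delta_{ab}=\{(w_a^0)^2+(w_b^0)^2\}^{1/2}$. Its diameter is below one, and its covariance is at least $0.12\,\mathbf I$.

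In this proof, $e_i$ denotes a standard basis vector. The candidate $\mathbf U$ places $(a,s,i)$ at $sw_ae_i$. Write $d_{ab}=(w_a^2+w_b^2)^{1/2}$, allowing $a=b$. Call a pair a *bar* if its groups differ and its axes differ.

*Equilibrium.* For $x=(x_{12},x_{13},x_{23})\in[-3/4,-1/4]^3$, define $w=w^0+O(\varepsilon)$ by

$$d_{ab}=\delta_{ab}+\varepsilon x_{ab}\big/\sqrt{1-x_{ab}^2}\qquad(a\ne b).$$

Then $x_{ab}$ is the derivative of $\rho_\varepsilon$ at the bar residual, or a subgradient if $\varepsilon=0$. All pair lengths $d_k$ exceed $1/200$, and all residuals off the bars are nonzero. Set $\psi_k=x_{ab}$ on bars and $\psi_k=\rho_\varepsilon'(d_k-\delta_k)$ elsewhere. With these coefficients fixed, let $\Lambda(\mathbf U')=\sum_k\psi_kd_k(\mathbf U')$.

By symmetry, the gradient of $\Lambda$ at object $(a,s,i)$ is parallel to $e_i$. With $\{a,b,b'\}=\{1,2,3\}$, its outward component is

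$$2(p-1)w_a\Bigl(\frac{x_{ab}}{d_{ab}}+\frac{x_{ab'}}{d_{ab'}}+K_a\Bigr),\qquad K_a=\frac{\rho_\varepsilon'(d_{aa})}{d_{aa}}+O(1/p).$$

The remainder comes from the five other objects on axis $i$ and is continuous in $x$. The gradient vanishes exactly when

$$x_{ab}=-\tfrac12d_{ab}(K_a+K_b-K_{b'})$$

for all three pairs of groups. Ratios of the numbers $d_{ab}$ lie in $[60/62,62/60]$ up to $O(\varepsilon)$. The right side therefore lies in $[-0.55,-0.45]$ up to $O(\varepsilon+1/p)$. Brouwer's theorem supplies a solution $x$, which we now fix.

*Rigidity of the bars.* Write a perturbation as $\dot u_{a,s,i}=m_{a,i}+sw_al_{a,i}$. Let $m_{a,ij}$ and $l_{a,ij}$ be the $j$th coordinates of these vectors. For the bar joining $(a,s,i)$ and $(b,s',j)$,

$$\begin{aligned}d_{ab}\dot d={}&(w_a^2l_{a,ii}+w_b^2l_{b,jj})+sw_a(m_{a,ii}-m_{b,ji})\\&+s'w_b(m_{b,jj}-m_{a,ij})-ss'w_aw_b(l_{a,ij}+l_{b,ji}).\end{aligned}$$

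Cross terms cancel when we square and sum over signs. Thus

$$\sum_{\rm bars}\dot d^{\,2}\ge c\sum_{a\ne b,\ i\ne j}\Bigl\{(w_a^2l_{a,ii}+w_b^2l_{b,jj})^2+(m_{a,ii}-m_{b,ji})^2+(l_{a,ij}+l_{b,ji})^2\Bigr\}.$$

Each of the three sums controls part of the perturbation, with an absolute constant.

- The pairs $(a,i)$ split into triangles $\{(1,i),(2,i+1),(3,i+2)\}$, with axes read modulo $p$. Since $(x+y)^2+(y+z)^2+(x+z)^2\ge x^2+y^2+z^2$, the first sum controls $\sum l_{a,ii}^2$.
- For fixed $i\ne j$, the second sum links the six numbers $m_{a,ii},m_{b,ji}$ in a cycle. It therefore controls $\sum|m_{a,i}-m_0|^2$, where $m_0=(m_{1,ii})_{i\le p}$.
- For fixed $i<j$, the third sum links the six numbers $l_{a,ij},-l_{b,ji}$ in a cycle. Together with the first, it controls $\sum|l_{a,i}-\Omega e_i|^2$, where $\Omega$ is skew-symmetric and $(\Omega e_i)_j=l_{1,ij}$ for $i<j$.

The field $u\mapsto m_0+\Omega u$ is an infinitesimal rigid motion. Hence $\sum_{\rm bars}\dot d^{\,2}\ge c_1\|\dot{\mathbf U}\|_F^2$ whenever $\dot{\mathbf U}$ is orthogonal to all such motions, with $c_1$ absolute.

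*Local minimality.* Put $K=1200p/c_1$. For $\varepsilon>0$, the curvature of $\rho_\varepsilon$ at a bar residual is $(1-x_{ab}^2)^{3/2}/\varepsilon$, which exceeds $2K$ when $\varepsilon\le c/p$. For $\varepsilon=0$, we have $|r|\ge x_{ab}r+|r|/4$. In either case, convexity of $\rho_\varepsilon$ on the other pairs gives, near $\mathbf U$,

$$\sigma_\varepsilon(\mathbf U')-\sigma_\varepsilon(\mathbf U)\ge\Lambda(\mathbf U')-\Lambda(\mathbf U)+K\sum_{\rm bars}\{d_k(\mathbf U')-d_k(\mathbf U)\}^2 .$$

The right side is smooth, invariant under rigid motions, and stationary at $\mathbf U$. The Hessian of $\Lambda$ is at least $-200n\,\mathbf I=-1200p\,\mathbf I$. The Hessian of the right side is therefore positive definite on the orthogonal complement of the rigid motions. So $\mathbf U$ is a local minimizer, strict modulo those motions.

For $n=6pM$, replace each object by $M$ coincident copies. The new objective is $M^2$ times the average of the old one over all choices of one copy per object, plus nonnegative terms within the sets of copies. Local minimality persists. Pairs in the same group on different axes form a fraction at least $(p-1)/(3p)$ of all pairs, and each has error at least $0.84$. The mean error is thus at least $1/4$. ∎

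Because the minimum is strict modulo rigid motions, a nearby local minimum survives small changes of $\mathbf Y$. The coincident true points are therefore inessential.

## 4 Auxiliary Smoothing and Exact Recovery

The trap in Theorem 3.2 is held in place by well-fitted pairs, where the loss is very stiff. We now make the loss softer on a pair to the extent that the pair uses a designated block of coordinates. The true configuration does not need that block, so this smoothing causes no bias.

Write $\langle\cdot\rangle=\langle\cdot\rangle_1$. For $\mathbf Z=[\mathbf U,\mathbf A]$ with $\mathbf U,\mathbf A\in\mathbb R^{n\times p}$, and for $\gamma>0$ and $\varepsilon\ge0$, define

$$J_\varepsilon(\mathbf Z)=\sum_{\mathcal P}\sqrt{r_{ij}^2+\beta_{ij}^2+\varepsilon^2},\qquad r_{ij}=\langle z_{ij}\rangle-\langle\delta_{ij}\rangle,\qquad\beta_{ij}=\gamma\frac{|a_{ij}|^2}{\langle z_{ij}\rangle}.\tag{11}$$

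The transformation $\langle\cdot\rangle$ preserves exact fits and removes the singularity at collisions. Throughout this section, suppose Assumption 2.1 holds and

$$0<\gamma\le cg,\qquad p\ge4\gamma^{-2},\qquad n\pi\ge Cg^{-2}\log n.\tag{12}$$

We work on the event of Proposition 2.3 with $b=1$, which does not depend on $\varepsilon$. After seeing the sample, an adversary may also corrupt any set $\mathcal B'\subseteq\mathcal G$ having at most $cgn\pi$ pairs at each object. The sum defining $\nu_1$ then omits $\mathcal B'$.

### 4.1 Local minimizers

**Proposition 4.1 (Approximate second-order points).** Let $\varepsilon>0$ and $\zeta\ge0$. If $\|\nabla J_\varepsilon(\mathbf Z)\|_F\le\zeta$ and $\nabla^2J_\varepsilon(\mathbf Z)\succeq-\zeta\mathbf I$, then

$$\frac{T(\mathbf Z)}n\le\frac Cg\Bigl(\varepsilon+\nu_1+\frac{p\zeta M}N\Bigr),\qquad M=n+\|\mathbf Z\|_F^2 .$$

*Proof.* For each observed pair, now write $d=\langle z_{ij}\rangle$, $t=|a_{ij}|^2$, and $\phi=(r^2+\beta^2+\varepsilon^2)^{1/2}$. Set

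$$\psi=\frac r\phi,\qquad\chi=\frac\beta\phi,\qquad\omega=\frac{\psi-\chi\beta/d}d,\qquad\mu=\frac{2\gamma\chi}d .$$

Differentiation gives

$$\nabla_{\mathbf U}J_\varepsilon=\mathbf L_\omega\mathbf U,\qquad\nabla_{\mathbf A}J_\varepsilon=\mathbf L_{\omega+\mu}\mathbf A.\tag{13}$$

We have $|e_{ij}|\le|z_{ij}|+1\le2d$ and $|D_{ij}|\le2d|e_{ij}|+|o_{ij}|^2$. With (1), these give

$$\frac{|e_{ij}|^2}d\le2(\tau_i+\tau_j),\qquad\frac{|o_{ij}|^2}d\le4(\tau_i+\tau_j),\qquad|h_{ij}|\le6(\tau_i+\tau_j).\tag{14}$$

Abbreviate $R=\gamma n\pi T+p\zeta M$.

*Step 1: rotations between the blocks.* The space $S=\{v\in\mathbb R^p:(v,0)\perp\operatorname{range}\mathbf Q\}$ has dimension at least $p/2$. Choose unit vectors $v\in S$ and $v'\in\mathbb R^p$, and rotate all rows of $\mathbf Z$ in the plane spanned by $(v,0)$ and $(0,v')$. The second derivative of $J_\varepsilon$ along this curve is at least $-2\zeta M$.

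The rotation preserves $d$ and $r$. With $x=v^\top u_{ij}$ and $x'=v'^\top a_{ij}$, it gives $\dot t=\pm2xx'$ and $\ddot t=2(x^2-x'^2)$. Since $\partial_\beta^2\phi\le1/\phi$ and $x'^2\le t$,

$$\ddot\phi\le\mu(x^2-x'^2)+\frac{4\gamma^2x^2x'^2}{d^2\phi}\le\mu(3x^2-x'^2).$$

Sum over an orthonormal basis of vectors $v'$ and average over an orthonormal basis of $S$. Using $\mu\le2\gamma/d$, (14), and (8), we obtain

$$\mathcal E_\mu(\mathbf A)=2\sum_{\mathcal P}\frac{\beta^2}\phi\le6\sum_{\mathcal P}\mu|o_{ij}|^2+2p\zeta M\le CR.\tag{15}$$

*Step 2: perturbations of the auxiliary block.* Regard $r,\beta,\phi$ as functions of $t$ with $u_{ij}$ fixed. Then

$$r_t=\frac1{2d},\qquad|r_{tt}|=\frac1{4d^3},\qquad0\le\beta_t\le\frac\gamma d,\qquad\beta_{tt}\le0 .$$

Because $\phi\ge\beta=\gamma t/d$ and $\gamma\le1/2$,

$$t\phi_{tt}\le\frac{t(r_t^2+\beta_t^2)}\phi+t|r_{tt}|\le\frac{1/4+\gamma^2}{\gamma d}+\frac1{4d}\le\frac1{\gamma d}.$$

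This curvature bound is uniform in $\varepsilon$, which is the purpose of the construction.

Also $2\phi_t=\omega+\mu$. In the direction $\dot{\mathbf A}=fv'^\top$, with $f\in\mathbb R^n$, a pair contributes $f_{ij}^2\{\omega+\mu+4\phi_{tt}(v'^\top a_{ij})^2\}$ to the Hessian. Average over a basis of vectors $v'$ and use $4/(\gamma p)\le\gamma$. Summing over columns shows that every matrix $\mathbf F$ with $n$ rows satisfies

$$\mathcal E_{\omega+\mu}(\mathbf F)\ge-\gamma\,\mathcal E_{1/d}(\mathbf F)-\zeta\|\mathbf F\|_F^2.\tag{16}$$

Here and below, pair weights vanish off $\mathcal P$.

*Step 3: comparison with the truth.* Let $\mathbf Q_1,\mathbf Q_2$ be the upper and lower halves of $\mathbf Q$. Put

$$\mathbf E=\mathbf{ZQ}-\mathbf Y,\qquad\mathbf F=\mathbf Y-\mathbf{UQ}_1=\mathbf{AQ}_2-\mathbf E .$$

The row differences of $\mathbf E$ are $e_{ij}$, and $\|\mathbf E\|_F^2\le2M$. By (13), the following identities hold up to errors of size at most $C\zeta M$:

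$$\mathcal E_\omega(\mathbf Z)=-\mathcal E_\mu(\mathbf A),\qquad\mathcal E_\omega(\mathbf Y)=\mathcal E_\omega(\mathbf F)=\mathcal E_{\omega+\mu}(\mathbf E)-\mathcal E_\mu(\mathbf F).$$

Now $\mathcal E_\mu(\mathbf F)\le2\mathcal E_\mu(\mathbf A)+4\gamma\mathcal E_{1/d}(\mathbf E)$, and $\mathcal E_{1/d}(\mathbf E)\le4n\pi T$ by (14). Applying (15), and (16) to $\mathbf E$, gives

$$\sum_{\mathcal P}\omega D=\mathcal E_\omega(\mathbf Z)-\mathcal E_\omega(\mathbf Y)\le CR .$$

Since $\omega D=(\psi-\chi\beta/d)h$ and $0\le\chi\beta/d\le\gamma$, the last bound in (14) yields

$$\sum_{\mathcal P}\psi h\le CR.\tag{17}$$

*Step 4: the clean pairs.* Put $x=d-\langle y_{ij}\rangle$. Then $h=(1+\langle y_{ij}\rangle/d)x$, and the factor lies in $[1,3]$. On $\mathcal G\setminus\mathcal B'$ we have $|x-r|\le\nu$. Moreover,

$$|r|-\psi r\le\phi-\frac{r^2}\phi\le\frac{\beta^2}\phi+\varepsilon .$$

These pairs therefore satisfy $\psi h\ge|h|-3(2\nu+\beta^2/\phi+\varepsilon)$. All other pairs satisfy $\psi h\ge-|h|$. By (15) and (17),

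$$\sum_{\mathcal G}|h|-\sum_{\mathcal B}|h|\le CR+2\sum_{\mathcal B'}|h|+CN(\varepsilon+\nu_1).$$

The left side is at least $c_0gn\pi T$ by (3). By (14), $\sum_{\mathcal B'}|h|\le6cgn\pi T$. For small $c$, the terms in $T$ on the right total at most $c_0gn\pi T/2$. Rearranging proves the claim. ∎

**Theorem 4.2 (Exact recovery at every local minimizer).** Under Assumption 2.1 and (12), the following hold with probability at least $1-2n^{-2}$, simultaneously for all corrupted values and all admissible sets $\mathcal B'$.

1. For every $\varepsilon\ge0$, every local minimizer of $J_\varepsilon$ satisfies $T(\mathbf Z)/n\le C(\varepsilon+\nu_1)/g$.
2. If the uncorrupted distances are exact, the local minimizers of $J_0$ are precisely the matrices $[\mathbf U,\mathbf A]$ in which $\mathbf U$ is congruent to $\mathbf Y$ and all rows of $\mathbf A$ coincide. All of them are global minimizers.

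*Proof.* For $\varepsilon>0$, apply Proposition 4.1 with $\zeta=0$.

For $\varepsilon=0$, let $\bar{\mathbf Z}$ minimize $J_0$ on a closed ball centered at $\bar{\mathbf Z}$. Let $\mathbf Z_\varepsilon$ minimize $J_\varepsilon(\mathbf Z)+\|\mathbf Z-\bar{\mathbf Z}\|_F^4$ on that ball. Since $J_\varepsilon\to J_0$ uniformly, $\mathbf Z_\varepsilon\to\bar{\mathbf Z}$. These points are eventually interior and satisfy Proposition 4.1 with $\zeta\to0$. Continuity of $T$ proves the first assertion.

If $\nu_1=0$, then $T(\bar{\mathbf Z})=0$. Along the same sequence, (15) gives $\beta^2/\phi\to0$ on every observed pair. On $\mathcal G\setminus\mathcal B'$ we also have $r\to0$, so $\bar a_{ij}=0$ there.

The graph $\mathcal G\setminus\mathcal B'$ is connected. Otherwise, translating one of its components in $\mathbf Y$ would give a configuration with $T>0$ and $h=0$ on that graph. Then (3) and (14) would imply $c_0gn\pi T\le6cgn\pi T$, which is false. Hence the rows of $\bar{\mathbf A}$ coincide, and $\bar{\mathbf U}$ is congruent to $\mathbf Y$.

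Connectivity also makes the centered sublevels of $J_0$ compact, so a global minimizer exists. It has the stated form, and all matrices of that form have the same objective value. ∎

Both sampling hypotheses are best possible in the following sense. At $\alpha=1/2$, corrupted pairs can report the distances of $\mathbf Y/2$ when the truth is $\mathbf Y$, and conversely. The two data distributions are then identical. If $n\pi\le\frac12\log n$, some object is unobserved with probability tending to one.

Exact recovery also determines the conditional decomposition under a rank condition. Suppose $\mathbf G=\mathbf Y\mathbf Y^\top$ equals $\mathbf U_*\mathbf U_*^\top+\mathbf{VB}_*\mathbf B_*^\top\mathbf V^\top$, where $[\mathbf U_*,\mathbf V]$ is centered and has full column rank. If $\mathbf P$ projects onto the orthogonal complement of the columns of $\mathbf V$, then

$$\mathbf U_*\mathbf U_*^\top=\mathbf{GP}(\mathbf{PGP})^+\mathbf{PG}.$$

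Subtracting this from $\mathbf G$ determines $\mathbf B_*\mathbf B_*^\top$.

### 4.2 Reweighted majorization and convergence

For $\varepsilon>0$, criterion (11) can be minimized with one weighted Laplacian solve per iteration.

**Algorithm 1 (Reweighted majorization with auxiliary smoothing).** Start from a centered $\mathbf Z^{[0]}$. For $v=0,1,\ldots$:

1. Compute $q_{ij}=1/\phi_{ij}$, $\omega_{ij}$, and $\mu_{ij}$ at $\mathbf Z^{[v]}$.
2. Set $\mathbf Z^{[v+1]}=\mathbf Z^{[v]}-\frac12\mathbf L_q^+\bigl[\mathbf L_\omega\mathbf U^{[v]},\ \mathbf L_{\omega+\mu}\mathbf A^{[v]}\bigr]$.

**Theorem 4.3 (Recovery from almost every start).** On the event of Theorem 4.2, fix the dissimilarities and any $\varepsilon>0$. Algorithm 1 decreases $J_\varepsilon$, and its whole sequence converges. For Lebesgue-almost every centered start, the limit satisfies $T/n\le C(\varepsilon+\nu_1)/g$. Neither the dimension nor the sample size depends on $\varepsilon$.

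*Proof.* As a function of $z_{ij}$, the quantity $r^2/2=d^2/2-\langle\delta\rangle d+\text{const}$ has Hessian at most $\mathbf I$, because $d$ is convex. Along a unit direction, $|\dot t|\le2\sqrt t$ and $0\le\ddot t\le2$, and the same bounds hold with $d^2$ in place of $t$. Since $t\le d^2$, the second derivative of $t^2/d^2$ is at most $36$. Thus $(r^2+\beta^2)/2$ has Hessian at most $(1+18\gamma^2)\mathbf I\preceq\frac32\mathbf I$.

The tangent inequality for the square root, used as in Ling (2026), now gives

$$J_\varepsilon(\mathbf Z+\mathbf S)\le J_\varepsilon(\mathbf Z)+\operatorname{tr}\bigl(\mathbf S^\top\nabla J_\varepsilon(\mathbf Z)\bigr)+\tfrac34\mathcal E_q(\mathbf S).\tag{18}$$

The step $\mathbf S$ of the algorithm satisfies $\nabla J_\varepsilon=-2\mathbf L_q\mathbf S$. It therefore lowers the objective by at least $\frac54\mathcal E_q(\mathbf S)$.

The iterates stay in a compact centered sublevel. There $\mathbf L_q$ is bounded and uniformly positive definite on centered vectors. Each decrease is thus at least a fixed multiple of $\|\nabla J_\varepsilon\|_F\|\mathbf S\|_F$, and is zero only when $\mathbf S=0$. A bounded sequence with these two properties for a real-analytic function converges (Absil et al., 2005, Theorem 3.2). Its limit is a fixed point and hence stationary.

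To exclude saddles we follow Lee et al. (2019). The iteration map $\Psi$ is analytic on the centered space. At a stationary point its derivative is $\mathbf I-\frac12\mathbf L_q^+\nabla^2J_\varepsilon$, whose eigenvalues are real and at least $1/4$ by (18). Since a stationary point exists, $\det D\Psi$ is not identically zero and vanishes only on a null set. Preimages of null sets under $\Psi$ are therefore null.

If the Hessian at a stationary point has a negative eigenvalue, then $\Psi$ is a local diffeomorphism there and $D\Psi$ has an eigenvalue above one. By the center-stable manifold theorem (Shub, 1987, Theorem III.7), the points whose orbits remain in a sufficiently small neighborhood form a null set. Countably many such neighborhoods cover all these saddles. Taking preimages under all iterates of $\Psi$ shows that the starts converging to a saddle form a null set. Every other limit satisfies Proposition 4.1 with $\zeta=0$. ∎

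## 5 Discussion

The Charbonnier parameter does more than keep the weights finite. Theorems 3.1 and 3.2 show that it also determines, in the worst case, how many latent coordinates make local optimization reliable. Auxiliary smoothing separates these roles: $\gamma$ controls the landscape, while $\varepsilon$ can be made arbitrarily small.

Exact recovery is proved for the modified criterion (11), which fits the combined geometry and uses covariates only afterward. Theorem 3.1 concerns the original conditional criterion, but does not assert that Ling's algorithm reaches a second-order point. The unit of length must be a known upper bound on the true diameter. Under noise, the bounds control average errors and not the error of each object.

We have not optimized the constants, the powers of $\lambda$ and $1-2\alpha$, or the factor $\varepsilon^{-6}$ in Theorem 3.1. The threshold $1/2$ applies to randomly located corruptions. Adversarial locations are covered only at the smaller rate $cg$. Theorem 4.3 gives no iteration bound, and no numerical experiments are reported.

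## 6 Conclusion

Smoothed least-absolute conditional stress recovers the true distances to order $\varepsilon$ at every local minimizer when the latent dimension is of order $1/\varepsilon$, and that order cannot be reduced. Tying the smoothing width to auxiliary coordinates gives exact recovery at every local minimizer in bounded dimension, from $O(n\log n)$ pairs and at every contamination rate below one half. The smallest sufficient auxiliary dimension and the convergence rate of Algorithm 1 remain open.
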